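\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand\de{\text{d}}
\newcommand\eq[1]{(\ref{eq:#1})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Three Downstream Buffers Determine the Input\\ of a Spectrally Positive L\'evy Tandem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stable fluid tandem whose only input is a nondeterministic L\'evy process without negative jumps, entering at the first station. The input and the release rates are unknown, and only the marginal steady-state laws of some later buffers are given.
Any three such laws determine the input, up to its drift and the unit of time.
Two suffice if the input has bounded variation, but not in general, even with light tails.
One law leaves at most one real parameter free. This parameter is fixed for compound Poisson input with discrete jumps, whereas it ranges over a half-line for exponential jumps and for Brownian input.
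\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 60G51, 60K25, 90B22.

\section{Introduction}
\label{intro}

We consider $n$ fluid stations in series. Fluid enters the first station according to a L\'evy process, each station passes its content on at a constant rate, and the rates decrease along the line.
Kella and Boxma \cite{kb} treat such a system as a family of synchronized parallel queues. The total content $Z_k$ of the first $k$ stations is the reflection of $Y_k=X_1+\ldots+X_k$, where $X_1$ has no negative jumps and may have unbounded variation, and $X_2,\ldots,X_n$ are subordinators.
We take these subordinators to be linear drifts, so that there is no external input after the first station.
Station $k$ holds $W_k=Z_k-Z_{k-1}$, and we call it {\em downstream} if $k\ge2$.

In \cite{kb} the steady-state law of a downstream buffer is computed from the input. We ask the opposite question. Suppose that the first station cannot be observed and that no release rate is known. {\em How many downstream buffers must be observed, each through its own steady-state law, to determine the input?}

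The forward problem is well understood. Transforms of the buffer contents were obtained in \cite{kw,kella} for subordinator input, in \cite{dmu,ddr} for more general L\'evy input, and in \cite{bbrw,kb} for dependent inputs at several stations.
For the first station the inverse problem is immediate, because the Pollaczek-Khinchin formula displays the Laplace exponent of the input up to a constant factor. Statistical procedures based on the workload of a single queue are developed in \cite{hp,rbm}; see \cite{ant,bkv} for other inverse problems in queueing.
The transform of a downstream buffer involves the input only through the root of an equation that also contains two unknown rates. We know of no earlier result on whether the input can be separated from these rates.

The answer to our question is three. For every stable tandem of the above kind with nondeterministic input, any three downstream buffers determine the input up to its drift and the unit of time (Theorem~\ref{three}). No moment beyond the mean is needed.
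Two buffers suffice if the input has bounded variation, but we exhibit two different light-tailed tandems with three stations whose second buffers have the same law and whose third buffers have the same law (Theorem~\ref{two}).
One buffer leaves at most one parameter free, and we find its exact range for several classes of inputs (Theorem~\ref{one}). For example, a tandem fed by Poisson arrivals of constant size is recognized from one downstream buffer, while a tandem fed by Poisson arrivals of exponential size is not.
These are statements about exact laws; we do not study estimators.

Section~\ref{model} sets up the model and turns the problem into a functional equation. Section~\ref{main} treats three buffers, two buffers and one buffer in turn. It closes with remarks on moments, on the $M/G/1$ queue and on external inputs at later stations.

\section{The model and preliminaries}
\label{model}

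Let $X_1$ be a nondeterministic L\'evy process with no negative jumps, finite mean, Gaussian coefficient $\sigma^2$ and L\'evy measure $\nu$. For $2\le k\le n$ let $X_k(t)=d_kt$ with $d_k>0$. Put $Y_k=X_1+\ldots+X_k$ and $m_k=-EY_k(1)$. We assume stability, so that
\begin{equation}\label{eq:order}
m_1>m_2>\ldots>m_n>0,\qquad d_k=m_{k-1}-m_k .
\end{equation}
Let $Z_k(t)=Y_k(t)-\inf_{0\le s\le t}Y_k(s)$, $Z_0=0$ and $W_k=Z_k-Z_{k-1}$. A star indicates the steady state.

The Laplace exponent of $Y_k$ is $\varphi_k(\theta)=\log Ee^{-\theta Y_k(1)}=\theta(m_k+f(\theta))$, where
\begin{equation}\label{eq:f}
f(\theta)=\frac{\sigma^2}{2}\theta+\int_0^\infty\left(1-e^{-\theta x}\right)\nu(x,\infty)\,\de x .
\end{equation}
The function $f$ encodes the law of $X_1$ apart from its drift, and we call it the {\em input}. A {\em tandem} is a collection $(f;m_1,\ldots,m_n)$ of this form.
The function $f$ is a continuous increasing bijection from $[0,\infty)$ to $[0,f(\infty))$, and we denote its inverse by $h$.
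We have $f(\infty)<\infty$ exactly when $X_1$ has bounded variation. In that case $Y_k(t)=J(t)-r_kt$ for a driftless subordinator $J$, and $r_k=m_k+f(\infty)$ is the release rate of station $k$.

For $k\ge2$ put
\[
s_k=\frac{m_{k-1}}{m_k}>1 .
\]
If $X_1(1)$ has finite variance, then $EZ_k^*=f'(0)/m_k$ and hence $EZ_{k-1}^*=EW_k^*/(s_k-1)$. Thus $s_k$ tells how much fluid is held upstream of station $k$.

\begin{lemma}\label{param}
For $k\ge2$ the function $\alpha\mapsto 1/Ee^{-\alpha W_k^*}-1$, $\alpha\ge0$, has the inverse
\begin{equation}\label{eq:g}
g_k(u)=h(m_ku)\,\frac{m_{k-1}+m_ku}{m_{k-1}-m_k}=h(m_ku)\,\frac{s_k+u}{s_k-1},\qquad 0\le u<\frac{f(\infty)}{m_k}.
\end{equation}
In particular, the law of $W_k^*$ and the function $g_k$ determine each other.
\end{lemma}

\begin{proof}
Let $\psi(\alpha)=\varphi_{k-1}^{-1}(d_k\alpha)$. The two-dimensional formula in Section~3 of \cite{kb}, applied to the pair $(Y_{k-1},X_k)$, states that
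\[
Ee^{-\beta Z_{k-1}^*-\alpha W_k^*}
=\frac{m_{k-1}(\beta-\psi(\alpha))}{\varphi_{k-1}(\beta)-d_k\alpha}\cdot
\frac{(1-\psi'(0))\alpha}{\alpha-\psi(\alpha)}
\]
for $\alpha>0$ and $0\le\beta\ne\psi(\alpha)$. Take $\beta=0$, and use $\psi'(0)=d_k/m_{k-1}$ and $d_k\alpha=\psi(\alpha)(m_{k-1}+f(\psi(\alpha)))$. This gives (see also \cite{dmu})
\begin{equation}\label{eq:LST}
Ee^{-\alpha W_k^*}=\frac{m_k\psi(\alpha)}{d_k(\alpha-\psi(\alpha))}=\frac{m_k}{m_k+f(\psi(\alpha))}.
\end{equation}
With $u=f(\psi(\alpha))/m_k$ we have $\psi(\alpha)=h(m_ku)$, and therefore $\alpha=g_k(u)$.
\end{proof}

We shall compare a tandem with a second one, whose quantities carry a tilde. Let $S\subset\{2,\ldots,n\}$. The two tandems {\em match on} $S$ if $W_k^*$ and $\tilde W_k^*$ have the same law for each $k\in S$. They are {\em equivalent on} $S$ if, for some $c>0$,
\[
\tilde f=cf\qquad\text{and}\qquad(\tilde m_{k-1},\tilde m_k)=c\,(m_{k-1},m_k)\quad\text{for all }k\in S .
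\]
The factor $c$ is a change of the unit of time. By Lemma~\ref{param}, tandems that are equivalent on $S$ match on $S$, so equivalence is the most that can be deduced from matching. Define
\[
q_k=\frac{m_k}{\tilde m_k},\qquad
C_k=\frac{s_k(\tilde s_k-1)}{\tilde s_k(s_k-1)},\qquad
R_k(v)=\frac{1+q_kv/m_{k-1}}{1+v/\tilde m_{k-1}} .
\]

\begin{lemma}\label{match}
Suppose that two tandems match on a nonempty set $S$. Then, for $k\in S$, we have $f(\infty)=q_k\tilde f(\infty)$ and
\begin{equation}\label{eq:match}
\tilde h(v)=C_kR_k(v)\,h(q_kv),\qquad 0\le v<\tilde f(\infty).
\end{equation}
The tandems are equivalent on $S$ under either of the following conditions:
\begin{itemize}
\item[(i)] $\tilde s_k=s_k$ for all $k\in S$;
\item[(ii)] $S=\{j,k\}$ with $j\ne k$, and $q_j=q_k$.
\end{itemize}
\end{lemma}

\begin{proof}
The functions $g_k$ and $\tilde g_k$ coincide, and so do their domains. Substituting $u=v/\tilde m_k$ gives the first assertion.

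Under (i), $C_k=1$ and $R_k\equiv1$, so that $\tilde h(v)=h(q_kv)$ for $k\in S$. As $h$ is strictly increasing, the $q_k$ have a common value $q$, and equivalence holds with $c=1/q$.

Under (ii), \eq{match} shows that $C_jR_j=C_kR_k$ as rational functions. The only possible poles of the two sides are $-\tilde m_{j-1}$ and $-\tilde m_{k-1}$, respectively, and these differ. So neither side has a pole. This means that $\tilde s_j=s_j$ and $\tilde s_k=s_k$, and (i) applies.
\end{proof}

Two standard tools will be needed. The first is Landau's theorem: the Laplace transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence, if that is finite (Chapter~II of \cite{widder}). By \eq{f}, $f'$ is such a transform. Hence, if $f$ has a real-analytic continuation to an interval $(\theta_0,\infty)$ with $-\infty\le\theta_0<0$, then \eq{f} converges there and represents the continuation.

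The second is the class of {\em complete Bernstein functions} (Chapters~6 and~7 of \cite{ssv}). These are the Bernstein functions whose L\'evy measure has a completely monotone density. Equivalently, they are the nonnegative functions on $(0,\infty)$ that extend analytically to $\mathbb{C}\setminus(-\infty,0]$ with nonnegative imaginary part in the upper half-plane. The class is closed under composition, geometric means, finite pointwise limits, and the map $G\mapsto\theta/G(\theta)$ for $G\not\equiv0$.
An input $f$ belongs to it exactly when $x\mapsto\nu(x,\infty)$ is completely monotone (possibly zero); we then speak of a {\em completely monotone input}. Since completely monotone densities are nonincreasing, every nonzero complete Bernstein function vanishing at $0$ has the form \eq{f}, and so is an input.

\section{The main results}
\label{main}

Equation \eq{match} contains two unknown functions, $h$ and $\tilde h$. With three stations both can be eliminated, and what remains is an identity between rational functions. We begin with a lemma on the zeros and poles in that identity. Below, $\delta_x$ is the unit mass at $x$, and a cyclic sum or product runs over $(i,j,l)=(1,2,3),(2,3,1),(3,1,2)$.

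\begin{lemma}\label{trap}
Let $a_i,b_i,t_i$, $i=1,2,3$, be real numbers such that $t_i\ne t_j$ and $(a_i-a_j)(b_i-b_j)>0$ whenever $i\ne j$. If
\begin{equation}\label{eq:div}
\sum_{\rm cyclic}(\delta_{a_i+t_i}-\delta_{b_i})*(\delta_{t_j}-\delta_{t_l})=0,
\end{equation}
then $b_i=a_i+t_i$ for $i=1,2,3$.
\end{lemma}

\begin{proof}
A permutation of the indices at most changes the sign of the sum, so we may assume that $t_1<t_2<t_3$. Put $e_i=b_i-a_i-t_i$ and $\chi_{x,y}=1_{[x,\infty)}-1_{[y,\infty)}$. For cyclic $(i,j,l)$ let
\[
F_i=\chi_{a_i+t_i,\,b_i}*\chi_{t_j,\,t_l}.
\]
The function $F_i$ is continuous, does not change sign, and has integral $e_i(t_l-t_j)$. It vanishes if $e_i=0$. Otherwise its support is the interval with
\begin{equation}\label{eq:supp}
\text{midpoint }\ \tfrac12(a_i+b_i+t_1+t_2+t_3)\quad\text{and length }\ w_i=|e_i|+|t_j-t_l| .
\end{equation}
By \eq{div}, the second distributional derivative of $F_1+F_2+F_3$ is zero. Since the support is compact,
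\[
F_1+F_2+F_3=0 .
\]
Integration gives $\sum_{\rm cyclic}e_i(t_l-t_j)=0$. Thus the three points $(t_i,e_i)$ lie on a line, whose slope we call $N$.

Suppose that the $e_i$ are not all zero. We claim that there are $i\ne j$ such that $F_i$ and $F_j$ are nonzero, the support of $F_i$ contains that of $F_j$, and
\begin{equation}\label{eq:width}
w_i-w_j\le\bigl||N|-1\bigr|\,|t_i-t_j| .
\end{equation}
If some $e_l$ is zero, then the other two are not, by collinearity. In this case $F_i=-F_j$ for the other two indices, and the claim holds with $w_i=w_j$.

If no $e_l$ is zero, then $F_1,F_2,F_3$ have the signs of $e_1,-e_2,e_3$. One of the three functions has the sign opposite to the other two, and because the sum is zero its support contains theirs. There are two cases.
\begin{itemize}
\item All $e_l$ have the same sign. Then $F_2$ has the largest support. Take $i=2$ and choose $j\in\{1,3\}$ with $|e_j|\ge|e_2|$. Then $|e_j|=|e_2|+|N||t_j-t_2|$, so $w_2-w_j=(1-|N|)|t_j-t_2|$.
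\item The signs of $e_1$ and $e_3$ differ. Choose $i\in\{1,3\}$ such that $e_i$ has the sign of $e_2$. Then $F_i$ has the largest support. Take $j=2$. Now $|e_i|=|e_2|+|N||t_i-t_2|$, so $w_i-w_2=(|N|-1)|t_i-t_2|$.
\end{itemize}
This proves the claim. The midpoints of two nested intervals differ by at most half the difference of their lengths. Hence \eq{supp} and \eq{width} give
\[
|(b_i-b_j)+(a_i-a_j)|\le w_i-w_j\le|N+1||t_i-t_j|=|(b_i-b_j)-(a_i-a_j)| ,
\]
where the last equality uses $b_i-a_i=e_i+t_i$. It follows that $(a_i-a_j)(b_i-b_j)\le0$, a contradiction.
\end{proof}

\begin{theorem}\label{three}
Suppose that two tandems match on a set $S$ of at least three downstream stations. Then $\tilde f=cf$ for some $c>0$. Moreover,
\begin{equation}\label{eq:rates}
(\tilde m_{k-1},\tilde m_k)=c\,(m_{k-1},m_k)
\end{equation}
for all $k\in S$ with at most one exception, and $k$ is not an exception if $k-1\in S$ or $k+1\in S$.
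\end{theorem}

\begin{proof}
Take three different stations $k_1,k_2,k_3\in S$. In this paragraph we write $q_i$ and $R_i$ for $q_{k_i}$ and $R_{k_i}$. For small $v>0$, \eq{match} gives
\begin{equation}\label{eq:cocycle}
\prod_{\rm cyclic}\frac{R_i(q_jv)}{R_i(q_lv)}
=\prod_{\rm cyclic}\frac{\tilde h(q_jv)\,h(q_iq_lv)}{\tilde h(q_lv)\,h(q_iq_jv)}=1 .
\end{equation}
The left side is rational in $v$, so it is identically one. Put
\[
a_i=\log m_{k_i-1},\qquad b_i=\log\tilde m_{k_i-1},\qquad t_i=-\log q_i .
\]
The numerator of $R_i(q_jv)$ vanishes at $-e^{a_i+t_i+t_j}$ and its denominator at $-e^{b_i+t_j}$. Counting zeros and poles in \eq{cocycle} therefore yields \eq{div}. Also $(a_i-a_j)(b_i-b_j)>0$ for $i\ne j$, because \eq{order} holds in both tandems. If $q_1,q_2,q_3$ were distinct, Lemma~\ref{trap} would give
\[
\log(\tilde s_{k_i}/s_{k_i})=b_i-a_i-t_i=0,\qquad i=1,2,3,
\]
and Lemma~\ref{match}(i) would then give $q_1=q_2=q_3$, a contradiction. So two of the $q_i$ coincide, and by Lemma~\ref{match}(ii) the tandems are equivalent on the corresponding pair of stations.

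In particular $\tilde f=cf$, and this relation determines $c$. We have shown that every triple in $S$ contains two stations satisfying \eq{rates}. Hence $S$ contains at most one exception.

Finally, suppose that $k$ is an exception with a neighbor in $S$. That neighbor satisfies \eq{rates}. After rescaling time so that $c=1$, the two tandems share $h$ and one of the numbers $m_{k-1},m_k$. For fixed small $u>0$, the first expression in \eq{g} is strictly decreasing in $m_{k-1}$ and strictly increasing in $m_k$. Since $g_k=\tilde g_k$, they share the other number too, a contradiction.
\end{proof}

The exception can occur. Take $h(v)=v(1+v)$, which corresponds to the completely monotone input $f(\theta)=(\sqrt{1+4\theta}-1)/2$. The pairs $(m_{k-1},m_k)=(\frac12,\frac13)$ and $(2,\frac23)$ both give $g_k(u)=u(3+u)(3+2u)/9$. So the tandems $(f;5,4,3,\frac12,\frac13)$ and $(f;5,4,3,2,\frac23)$ match on $\{2,3,5\}$.

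\bigskip
\noindent
{\bf Two observed buffers}

\noindent
With two stations only $\tilde h$ can be eliminated. What is left is a $q$-difference equation for $h$, and it has admissible solutions.

\begin{theorem}\label{two}
\leavevmode
\begin{itemize}
\item[(a)] If two tandems match on $\{j,k\}$, $j\ne k$, and $X_1$ has bounded variation, then they are equivalent on $\{j,k\}$.
\item[(b)] If two tandems match on $\{j,k\}$, $j\ne k$, without being equivalent there, and $X_1(1)$ has finite variance, then
\begin{equation}\label{eq:qprod}
h(v)=c_0v\prod_{l=0}^\infty\frac{(1+c_1q^lv)(1+c_2q^lv)}{(1+c_3q^lv)(1+c_4q^lv)},\qquad v\ge0,
\end{equation}
for some $q\in(0,1)$ and $c_0,\ldots,c_4>0$.
\item[(c)] There are two tandems with $n=3$ that match on $\{2,3\}$, although $\tilde f$ is not a multiple of $f$ and $E\tilde W_1^*>3EW_1^*$. Both inputs are completely monotone and have a finite exponential moment.
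\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $f(\infty)<\infty$, so Lemma~\ref{match} gives $q_j=f(\infty)/\tilde f(\infty)=q_k$, and part (ii) of that lemma applies.

(b) By (a) we have $f(\infty)=\infty$, and by Lemma~\ref{match}(ii) we may label the stations so that $q=q_j/q_k<1$. Equate the right sides of \eq{match} for $j$ and $k$, and replace $v$ by $v/q_k$. This gives
\[
\frac{h(v)}{v}=C\,\frac{(1+c_1v)(1+c_2v)}{(1+c_3v)(1+c_4v)}\cdot\frac{h(qv)}{qv}
\]
with positive constants. Finite variance means that $h(v)/v\to c_0=1/f'(0)\in(0,\infty)$ as $v\downarrow0$. Hence $C=1$, and iteration gives \eq{qprod}.

(c) For $p>1$ close to $1$, let $\mu=1-(p^3-1)/(p^2+p)$ and define
\begin{align*}
h(v)&=(p^3-1)\,\frac{v(p+v)(p^2+v)}{1+v},&(m_1,m_2,m_3)&=(p^3,1,\mu),\\
\tilde h(v)&=(p-1)\,\frac{v(p^2+v)(p^3+v)}{1+v},&(\tilde m_1,\tilde m_2,\tilde m_3)&=(p,1,p\mu).
\end{align*}
Since $1-p\mu=p^2(p-1)/(p+1)$, both triples satisfy \eq{order}. Substitution in \eq{g} gives
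\begin{align*}
g_2(u)&=\tilde g_2(u)=\frac{u(p+u)(p^2+u)(p^3+u)}{1+u},\\
g_3(u)&=\tilde g_3(u)=(p^2+p)\,\mu u\,(p+\mu u)(p^2+\mu u).
\end{align*}

We must check that $h$ and $\tilde h$ are inverses of inputs. Each is a positive multiple of
\[
A(v)=\frac{v(x+v)(y+v)}{1+v},
\]
with $x,y>1$ close to $1$. On $[0,\infty)$ this function increases from $0$ to $\infty$ and has a positive derivative. Write $A'(v)=P(v)/(1+v)^2$, where $P$ is a real cubic. Then $P(0)=xy>0$ and $P(-1)=(x-1)(y-1)>0$. Moreover $A'(-3/4)\to-1/2$ as $x,y\to1$. So for $p$ close to $1$ the cubic has two roots in $(-1,0)$, and its third root is real as well.

All critical values of the rational map $A$ thus lie in $\mathbb{R}\cup\{\infty\}$, and $A(\infty)=\infty$. By the monodromy theorem, the inverse of $A$ on $(0,\infty)$ continues analytically to the upper and lower half-planes. It takes no real value there, because $A$ maps $\mathbb{R}$ into $\mathbb{R}\cup\{\infty\}$. Its derivative on $(0,\infty)$ is positive, so it maps the upper half-plane into itself. It is therefore a complete Bernstein function vanishing at $0$, that is, a completely monotone input. It is analytic at $0$ since $A'(0)>0$, so Landau's theorem provides an exponential moment.

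If $\tilde f=cf$, then $\tilde h(v)=h(v/c)$. The poles force $c=1$, and then the zeros disagree. Finally, $EW_2^*=E\tilde W_2^*$ gives
\[
\frac{E\tilde W_1^*}{EW_1^*}=\frac{s_2-1}{\tilde s_2-1}=1+p+p^2>3 .\qedhere
\]
\end{proof}

Theorem~\ref{three} with $S=\{2,\ldots,n\}$, together with the example just given and its restriction to the first two stations, yields the following.

\begin{corollary}\label{cor}
Let $n\ge2$. The marginal laws of $W_2^*,\ldots,W_n^*$ determine every tandem with $n$ stations, up to the unit of time, if and only if $n\ge4$.
\end{corollary}

\noindent
{\bf One observed buffer}

\noindent
Fix a tandem and a station $k\ge2$. Let $\mathcal{S}$ be the set of values of $\tilde s_k$ among all tandems that match it on $\{k\}$. Write $s=s_k$ and $\tilde s=\tilde s_k$. If the units of time are chosen so that $m_k=\tilde m_k=1$, then by Lemma~\ref{param} matching means that
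\begin{equation}\label{eq:one}
\tilde h(v)=h(v)\,\frac{(\tilde s-1)(s+v)}{(s-1)(\tilde s+v)},\qquad 0\le v<f(\infty).
\end{equation}
So a number $\tilde s>1$ belongs to $\mathcal{S}$ exactly when the right side is the inverse of an input. The next lemma produces such inputs. Fixed point arguments of this kind are used for subordination functions in free probability \cite{bb}, and we make no claim of novelty for the lemma.

\begin{lemma}\label{cbf}
If $h$ is the inverse of a completely monotone input and $H\not\equiv0$ is a complete Bernstein function, then $hH$ is the inverse of a completely monotone input.
\end{lemma}

\begin{proof}
Let $G=H\circ f$, and let $\omega$ be the inverse of $\theta\mapsto\theta G(\theta)$. The inverse of $hH$ is $f\circ\omega$, so it suffices to show that $\omega$ is a complete Bernstein function. For $x>0$, the number $\omega(x)$ is the fixed point in $(0,\infty)$ of
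\[
T_x(\theta)=\sqrt{x\cdot\theta/G(\theta)} .
\]
Both $G(\theta)$ and $\theta/G(\theta)$ are nondecreasing, so $\log T_x(\theta)$ is a $\frac12$-Lipschitz function of $\log\theta$. The iterates $\omega_0(x)=x$, $\omega_{l+1}(x)=T_x(\omega_l(x))$ therefore converge pointwise to $\omega$. By the closure properties in Section~\ref{model}, each iterate is a complete Bernstein function, and so is the limit.
\end{proof}

We say that $Y_{k-1}$ satisfies {\em Cram\'er's condition} if $Ee^{\kappa Y_{k-1}(1)}=1$ for some $\kappa>0$. This holds, for example, for Brownian input and for compound Poisson input with bounded or phase-type jumps.

\begin{theorem}\label{one}
\leavevmode
\begin{itemize}
\item[(a)] Each value in $\mathcal{S}$ determines the matching tandem up to equivalence on $\{k\}$. Inputs proportional to a given one occur for at most two values.
\item[(b)] If $Y_{k-1}$ satisfies Cram\'er's condition, then $\mathcal{S}\subset[s,\infty)$. In particular, two tandems that match on $\{k\}$ and both satisfy this condition are equivalent on $\{k\}$.
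\item[(c)] If the input is completely monotone, then $\mathcal{S}\supset[s,\infty)$.
\item[(d)] If $X_1$ is a stable process of index in $(1,\frac32]$ with a drift, then $\mathcal{S}=(1,\infty)$.
\item[(e)] If $X_1$ is a compound Poisson process with a drift, and its jump distribution is concentrated on a countable set, then $\mathcal{S}=\{s\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The first statement is Lemma~\ref{match}(i). For the second, suppose that three distinct values $y_0,y_1,y_2\in\mathcal{S}$ have proportional inputs. Rescale time so that the three tandems have the same function $h$ and their values of $m_k$ are $1,c_1,c_2$. By \eq{g}, for small $u>0$ and $i=1,2$,
\[
h(c_iu)=h(u)P_i(u),\qquad P_i(u)=\frac{(y_i-1)(y_0+u)}{(y_0-1)(y_i+u)} .
\]
Now $P_i(u)-1$ has the sign of $y_i-y_0$, and hence so does $c_i-1$. In particular $c_iy_i\ne y_0$. Computing $h(c_1c_2u)$ in two ways gives $P_1(c_2u)P_2(u)=P_2(c_1u)P_1(u)$, that is,
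\[
\frac{y_0+c_2u}{(y_1+c_2u)(y_2+u)}=\frac{y_0+c_1u}{(y_2+c_1u)(y_1+u)} .
\]
The left side vanishes at $u=-y_0/c_2$, since $y_1\ne y_0$ and $c_2y_2\ne y_0$. The right side can vanish only at $-y_0/c_1$. So $c_1=c_2$, which gives $P_1=P_2$ and $y_1=y_2$, a contradiction.

(b) Take $m_k=\tilde m_k=1$. Cram\'er's condition says that \eq{f} converges at $-\kappa$ and that $f(-\kappa)=-s$. Thus $h$ continues analytically to $(-s,f(\infty))$ with a positive derivative. Suppose that some $\tilde s<s$ lies in $\mathcal{S}$. Then \eq{one} continues $\tilde h$ analytically to $(-\tilde s,f(\infty))$, and $\tilde h'(0)>0$. On $(-\tilde s,0)$ both $h$ and $\tilde h$ are negative, and
\[
\frac{\tilde h'(v)}{\tilde h(v)}=\frac{h'(v)}{h(v)}+\frac1{s+v}-\frac1{\tilde s+v}<0 .
\]
So $\tilde h'>0$ on this interval, and $\tilde h(v)\to-\infty$ as $v\downarrow-\tilde s$. Consequently $\tilde f$ has a real-analytic continuation to $\mathbb{R}$ that is bounded below by $-\tilde s$. By Landau's theorem this continuation has the form \eq{f}, so it is concave. A concave function on $\mathbb{R}$ that is bounded below is constant, a contradiction. The last statement of (b) follows by symmetry and Lemma~\ref{match}(i).

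(c) For $\tilde s\ge s$ the factor multiplying $h(v)$ in \eq{one} is a complete Bernstein function. Apply Lemma~\ref{cbf}.

(d) Here $h(v)$ is a multiple of $v^\gamma$, where the index is $1+1/\gamma$ and so $\gamma\ge2$. For every $\tilde s>1$, the right side of \eq{one} is a positive multiple of
\[
v^{\gamma-1}\cdot\frac{v}{\tilde s+v}\cdot(s+v).
\]
The first factor is the inverse of the completely monotone input $\theta^{1/(\gamma-1)}$, and the other two are complete Bernstein functions. Apply Lemma~\ref{cbf} twice.

(e) This time choose the units so that $d_k=\tilde d_k=1$. Then $s=1+1/m_k$ and $\tilde s=1+1/\tilde m_k$, so we must show that $a=\tilde m_k/m_k$ equals $1$. Let $\psi=\varphi_{k-1}^{-1}$ and $K(\alpha)=\alpha/\psi(\alpha)$. By \eq{LST}, matching means that
\begin{equation}\label{eq:K}
\tilde K=aK+1-a .
\end{equation}
The limit $r=K(\infty)$ is the release rate of station $k-1$. Hence $\tilde r=\tilde K(\infty)=ar+1-a$ is finite too. The functions $\psi$ and $\tilde\psi$ are the Bernstein functions of the first passage subordinators of $-Y_{k-1}$ and $-\tilde Y_{k-1}$ (see, e.g., \cite{kyp}). We can therefore write
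\[
r\psi(\alpha)=\alpha+\beta(\alpha),\qquad\beta(\alpha)=\int_{(0,\infty)}\left(1-e^{-\alpha t}\right)\Lambda(\de t),
\]
and likewise with tildes. The measure $\Lambda$ is the arrival rate $\lambda$ times the law of a busy period of $Z_{k-1}$. A busy period is a finite sum of jump sizes divided by $r$, so $\Lambda$ is purely atomic.

Put $b=ar/\tilde r$. Equation \eq{K} says that $\tilde r-\tilde K=a(r-K)$, that is, $\tilde\beta/(\alpha+\tilde\beta)=b\beta/(\alpha+\beta)$. Equivalently,
\begin{equation}\label{eq:beta}
b\beta(\alpha)-\tilde\beta(\alpha)=(1-b)\,\frac{\beta(\alpha)}{\alpha}\,\tilde\beta(\alpha).
\end{equation}
Solving for $\tilde\beta(\alpha)$ and letting $\alpha\to\infty$ shows that $\tilde\Lambda$ has total mass $b\lambda$. So the left side of \eq{beta} is the transform of $\tilde\Lambda-b\Lambda$. On the right, $\beta(\alpha)/\alpha$ is the transform of the integrable function $\Lambda(t,\infty)$, and $\tilde\beta$ is the transform of a finite signed measure. Hence $\tilde\Lambda-b\Lambda$ is absolutely continuous. As $\Lambda$ is purely atomic, this forces $\tilde\Lambda\ge b\Lambda$, and equality of the total masses gives $\tilde\Lambda=b\Lambda$. Then \eq{beta} gives $b=1$. Thus $ar=ar+1-a$, and $a=1$.
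\end{proof}

For Brownian input, and for compound Poisson input with exponential or hyperexponential jumps, parts (b) and (c) give $\mathcal{S}=[s,\infty)$. By (a), a continuum of pairwise nonproportional inputs then produces the same downstream law. For instance, the Brownian tandem with $f(\theta)=\theta$ and $(m_1,m_2)=(2,1)$ has $g_2(u)=u(2+u)$. So does the tandem with
\[
\tilde f(\theta)=\frac{\theta-4+\sqrt{\theta^2+16\theta+16}}{4},\qquad(\tilde m_1,\tilde m_2)=(3,1),
\]
whose input has jumps and whose first station holds half as much fluid on average.

\bigskip
\noindent
{\bf Remark 1.}
The rates can be identified from finitely many moments. Suppose that, at three consecutive downstream stations $k,k+1,k+2$, the first seven moments of the buffer contents are finite and agree in the two tandems. Then \eq{match} holds at these stations up to a factor $1+o(v^6)$ as $v\downarrow0$. The left side of \eq{cocycle} is a ratio of two polynomials of degree six, so it is still identically one. In the same way, the identity $C_jR_j=C_kR_k$ in the proof of Lemma~\ref{match}(ii) remains exact. Since $h(v)\sim v/f'(0)$, the two monotonicity arguments, in Lemma~\ref{match}(i) and at the end of the proof of Theorem~\ref{three}, apply to the first-order terms. Hence $(\tilde m_{k-1},\ldots,\tilde m_{k+2})$ is a multiple of $(m_{k-1},\ldots,m_{k+2})$.

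\bigskip
\noindent
{\bf Remark 2.}
Theorem~\ref{one} has a consequence for a single $M/G/1$ queue. Take $k=2$, use the notation of the proof of (e), and let $p(t)$ be the probability that station $1$, started empty, is empty at time $t$. The standard formula $\int_0^\infty\alpha e^{-\alpha t}p(t)\,\de t=K(\alpha)/r$ and \eq{K} show that $\tilde p$ is an affine function of $p$. So the stationary autocorrelation function of the busy indicator, $(p(t)-p(\infty))/(1-p(\infty))$, is the same in matching tandems. The mass computation after \eq{beta} does not use discreteness, and it shows that the matching input is again compound Poisson. The load of its first station is $\bar u/(\tilde s+\bar u)$, where $\bar u=f(\infty)/m_2$ is common to both tandems. Part (c) now gives the following. For an $M/M/1$ queue with load $\rho<1$ and every $\tilde\rho\in(0,\rho)$, there is an $M/G/1$ queue with load $\tilde\rho$ whose busy indicator has exactly the same autocorrelation function.

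\bigskip
\noindent
{\bf Remark 3.}
It matters in Theorem~\ref{two}(c) that only marginal laws are observed. For $k\ge3$, Lemma~\ref{param} applies to $W_{k-1}^*+W_k^*=Z_k^*-Z_{k-2}^*$, with $m_{k-2}$ in place of $m_{k-1}$. If the joint laws of $(W_{k-1}^*,W_k^*)$ agree in two tandems, then \eq{match} holds twice with the same $q_k$. The proof of Lemma~\ref{match}(ii) then gives equivalence on $\{k-1,k\}$.

It also matters that the later stations have no external input. In the full model of \cite{kb}, the law of $W_k^*$ depends only on the law of $(Y_{k-1},X_k)$. Let $(X_1,X_2,X_3)$ have drift $(-6,0,0)$ and jumps $(1,0,1)$ and $(0,1,2)$, each at rate one, and let any further $X_k$ be small drifts. Replacing these jumps by $(1,0,2)$ and $(0,1,1)$ changes the law of the input vector but none of the marginal laws of the buffers. So Corollary~\ref{cor} does not extend to arbitrary dependent subordinators.

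\end{document}
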